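\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\Q}{\mathsf Q}
\newcommand{\K}{\mathsf K}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{The Purified Query Complexity of Every Nonlinear Property $\Tr(f(\rho)O)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moments, entropies and filtered expectation values of a quantum state all have the form $\Tr(f(\rho)O)$. We determine the number of queries to a purifying unitary needed to estimate such a quantity, for every continuous $f$, every dimension and every accuracy. The answer is read off from the slope and the curvature of an approximant of $f$. It is tight up to factors, in cost and in accuracy, that are polylogarithmic in the cost itself. It covers worst-case observables and spectral functionals $\Tr f(\rho)$. The algorithm records the target in a geometric phase of many copies of the purification, which it evolves together at a cost growing as the square root of their number. The lower bound is a Bernstein-type inequality for the acceptance probability of an arbitrary query algorithm. Special cases close the known gaps in the joint dependence on dimension and accuracy for von Neumann and Tsallis entropies, and give the cost of eigenvalue counting and of the Fourier transform of the spectrum.
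\end{abstract}

A circuit that prepares a purification of $\rho$ is more useful than copies of $\rho$. Zhang, Wu, Zhou and Yuan~\cite{source} showed that it reduces the cost of estimating $\Tr(\rho^kO)$ from order $k$ to order $\sqrt k$; Wang~\cite{wang25} found the same for $O=I$. Both works approximate $x^k$ by a polynomial and then apply amplitude estimation, paying the degree times the inverse accuracy. For other functions this product can be far from optimal. The best general upper bounds treat each spectral scale separately~\cite{huang,xiong}. The best general lower bounds combine moment matching~\cite{wang26} with the simulation of $T$ queries by $O(T^2)$ copies~\cite{wz,twz}. These methods meet for certain functions and ranges of parameters, but leave polynomial gaps even for the von Neumann entropy. This leaves a basic question open: \emph{which property of $f$ determines the cost of estimating $\Tr(f(\rho)O)$?}

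We answer this question for all continuous $f$. The relevant property is not the approximate degree, which governs the entries of a matrix function~\cite{ms}. After $f$ is smoothed within the allowed error, only its first two derivatives matter. They produce three costs, scaling with the accuracy as $\eps^{-1}$, $\eps^{-2/3}$ and $\eps^{-1/2}$.

Both directions need new tools. The algorithm evolves a coherent state of many copies of the purification under $\rho$, paying only for the fluctuations of a sum of swaps. The lower bound compensates a change of the eigenvalues by a unitary change of the hidden eigenvectors, and bounds what is left over in each query.

\bigskip
\noindent\textbf{Main results---}Throughout, $d\ge2$ is the dimension and $f:[0,1]\to\mathbb R$ is continuous. The function may depend on $d$. The symbols $C$, $\lesssim$ and $\asymp$ refer to universal constants.

\begin{definition}[Nonlinear property estimation]
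The input is a unitary $U_\rho$ such that $\psi=U_\rho\ket0$ purifies a state $\rho$ on $\Cbb^d$. The environment may have any finite dimension. A query applies controlled $U_\rho$ or $U_\rho^\dagger$, and other operations are free. Given a known Hermitian $O$ with $\|O\|\le1$, the task is to estimate $\Tr(f(\rho)O)$ within $\eps$ with probability at least $2/3$. We write $\Q(f,\eps)$ for the optimal worst-case number of queries, and $\Q_I(f,\eps)$ for that number when $O=I$.
\end{definition}

Two weights describe the spectrum near a value $x$:
\[
\mu(x)=\min\{dx,1\},\qquad \nu(x)=\max\{x,1/d\}=x/\mu(x).
\]
A state has at most $1/\nu(x)$ eigenvalues equal to $x$, and they carry mass at most $\mu(x)$.

\begin{definition}[Slope--curvature cost]
$\K(f,\eps)$ is the infimum of all $T\ge2$ for which some $g\in C[0,1]\cap C^2(0,1)$ and some $c\in\mathbb R$ satisfy
\begin{align}
|f(x)-g(x)|&\le\eps\,\nu(x) &&(0\le x\le1),\label{a}\\
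|g'(x)|&\le\frac{\eps\,T}{\sqrt{\mu(x)(1-x)}} &&(0<x<1),\label{b}\\
|g''(x)-c|&\le\eps\,T^2\,\frac{\nu(x)}{\mu(x)},\qquad |c|\le\eps\,T^{3/2} &&(0<x\le3/4).\label{c}
\end{align}
\end{definition}

For example, if $f$ is smooth, the choice $g=f$, $c=f''(0)$ gives in every dimension
\[
\K(f,\eps)\le2+\frac{\sup\sqrt{1-x}\,|f'(x)|}{\eps}+\Big(\frac{|f''(0)|}{\eps}\Big)^{2/3}+\Big(\sup_{x\le3/4}\frac{|f''(x)-f''(0)|}{\eps x}\Big)^{1/2}.
\]
Our first theorem extracts an approximant from any algorithm.

\begin{theorem}[Lower bound]\label{lower}
Let $T\ge2$. If $\Q(f,\eps)\le T$, then $\K(f,C\eps\log T)\le T$. If $d\ge3$ and $\Q_I(f,\eps)\le T$, then $\K(f-bx,C\eps\log T)\le T$ for some $b\in\mathbb R$.
\end{theorem}

The slope condition follows from a hybrid argument. The curvature condition comes from the next lemma. Consider a state with four eigenvalues $\alpha_1,\dots,\alpha_4$, each of multiplicity $r<d/4$, and one more eigenvalue carrying the remaining mass. Choose the Schmidt vectors of the four blocks at random, as in Eq.~\eqref{psi} below, with an environment of dimension about $D$.

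\begin{lemma}[Bernstein inequality for query algorithms]\label{bern}
Let $m=rp\le1/40$ and $T\ge m^{-1/2}$. On $\alpha\in[p/8,5p]^4$, the average acceptance probability of a $T$-query algorithm is within $o(1)$ of a smooth function $A(\alpha)$. The error tends to zero as $D\to\infty$, uniformly in $\alpha$ and in the algorithm. Wherever the operators $\mathcal D_{JK}=(\partial_K-\partial_J)/(\alpha_K-\alpha_J)$ are defined,
\[
|\mathcal D_{12}A-\mathcal D_{34}A|\lesssim T^2/m,\qquad
|\mathcal D_{12}A|\lesssim T^2/m+rT^{3/2}m^{-5/4}.
\]
\end{lemma}

Applied to $\Tr f(\rho)$, the operator $\mathcal D_{12}$ returns roughly $rf''$. The lemma therefore limits both the size and the variation of $f''$. We prove Theorem~\ref{lower} in the End Matter and Lemma~\ref{bern} in the Supplementary Information. Our second theorem shows that there is no other obstruction.

\begin{theorem}[Matching algorithm]\label{upper}
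If $\K(f,\eps)\le T$, then $\Q(f,C\eps)\le CT\log^3T$.
\end{theorem}

Thus $\K(f,\cdot)$ characterizes $\Q(f,\cdot)$. Since $\Tr\rho=1$, the quantity $\inf_b\K(f-bx,\cdot)$ characterizes $\Q_I(f,\cdot)$ for $d\ge3$. No factor $\log d$ is lost, so the statements remain informative for exponentially large $d$.

\bigskip
\noindent\textbf{Quantum Algorithm---}We describe the algorithm as a continuous evolution and then convert it into queries. Suppose a state $\xi_\psi(t)$ starts from a fixed unit vector and evolves under fixed unitaries and Hamiltonians $H_\psi(t)$. We say that the evolution has \emph{rate} $\gamma(t)$ if there are vectors $\zeta_\psi(t)$ of norm at most $\gamma(t)$ such that, for all inputs $\psi,\phi$,
\begin{equation}\label{rate}
\bra{\xi_\psi}H_\psi-H_\phi\ket{\xi_\phi}
=\langle\zeta_\psi|(\psi-\phi)\otimes\xi_\phi\rangle+\langle(\psi-\phi)\otimes\xi_\psi|\zeta_\phi\rangle .
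\end{equation}
Its \emph{cost} is $\int\gamma\,dt$. Rates add, and fixed operations are free. The following is a form of the adversary construction of Belovs and Yolcu~\cite{by}. A proof is included in the Supplementary Information.

\begin{lemma}\label{convert}
The final state of an evolution of cost $W$ can be prepared within distance $0.01$ using $O(1+W)$ queries.
\end{lemma}

We work in a bosonic Fock space in which each particle consists of a system, an environment and one qubit. Let $\widehat A$ be the sum of a one-particle operator $A$ over all particles, and let $\mathsf D(u)=e^{a^\dagger(u)-a(u)}$. The state will always be coherent, that is, $\mathsf D(u)\ket{\rm vac}$ up to a phase. We call $u$ its amplitude and write $\sigma_u$ for the reduction of $\ket u\bra u$ to the system.

\begin{lemma}[Parallel evolution]\label{rates}
Let $B$ be a projector on the qubit. On coherent states of amplitude $u$, Eq.~\eqref{rate} holds with
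\[
\|\zeta\|\le
\begin{cases}
\|u\| & \text{for } H=\pm i\,(a^\dagger(\psi)-a(\psi)),\\
\|u\|+\|\sigma_u\| & \text{for } H=\pm\widehat{\rho\otimes B},\\
\big[(d+\|\sigma_u\|)\Tr(\rho^{\mathsf T}\sigma_u)\big]^{1/2} & \text{for } H=\pm\widehat{\rho^{\mathsf T}\otimes B}.
\end{cases}
\]
\end{lemma}
\begin{proof}
In the first case take $\zeta=\mp iu\otimes\xi$, since coherent states are eigenvectors of annihilation operators. Next, any Hamiltonian of the form $\bra\psi Y\ket\psi$, with $Y$ fixed and Hermitian, satisfies Eq.~\eqref{rate} with $\zeta=Y(\psi\otimes\xi)$.

For the second case, let $Y$ be the sum over particles of $\mathrm{SWAP}\otimes B$. The swap exchanges the particle's system with that of $\psi$, as in density matrix exponentiation~\cite{lmr}. Normal ordering gives
$\|\zeta\|^2=\|Bu\|^2+\Tr(\rho\,\sigma_{Bu}^2)$.
For the third case, replace the swap by $\ket\Omega\bra\Omega$, where $\Omega=\sum_j\ket{jj}$. Then
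$\|\zeta\|^2=d\Tr(\rho^{\mathsf T}\sigma_{Bu})+\Tr(\rho^{\mathsf T}\sigma_{Bu}^2)$.
In both cases $0\le\sigma_{Bu}\le\sigma_u$.
\end{proof}

The mean particle number is $\|u\|^2$, so the term $\|u\|$ is the square-root saving. To keep $\sigma_u$ small we filter out eigenvalues above a scale $p$, using
\[
\chi_t(x)=p\int_0^te^{-ixs}\,ds\quad(0\le t\le1/p),\qquad\chi=\chi_{1/p}.
\]
These functions satisfy $|\chi_t|\le1$ and $x|\chi_t(x)|^2\le2p$. Also $|\chi|\ge\sin1$ on $[-2p,2p]$.

Let $P$ be a real trigonometric polynomial of degree at most $n$, where $n\ge1/p$. Let $0\le\theta\le1$ and $\kappa=\theta\|P\|_\infty/4$. Write $O=(O_++O_-)/2$ with $O_\pm$ unitary. The basic routine is as follows.
\begin{enumerate}
\item Evolve under $-\widehat\rho$ and then under $\widehat\rho+ip\sqrt\kappa\,(a^\dagger(\psi)-a(\psi))$, each for time $1/p$. This implements $\mathsf D(v)$ with $v=\sqrt\kappa\,\chi(\rho)\psi$, up to a scalar phase.
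\item Generalized quantum signal processing~\cite{gqsp} gives a one-particle unitary $\mathcal U$ whose block on the qubit state $\ket0$ is $iP(\rho)/\|P\|_\infty$. It consists of qubit rotations and $O(n)$ gates $e^{\pm i\rho}$, possibly controlled. Conjugating step 1 by $\mathcal U$ or $O_\pm$, applied to all particles, implements $\mathsf D(\mathcal Uv)$ or $\mathsf D(O_\pm v)$.
\item For both signs, apply the group commutator of these two displacements to the vacuum. The scalar phases of step 1 cancel. As in a geometric phase gate~\cite{sm}, the vacuum returns with the phase
\[
\sum_\pm2\operatorname{Im}\langle O_\pm v|\mathcal Uv\rangle=\theta\Tr\big(\rho\,|\chi|^2(\rho)P(\rho)O\big).
\]
\end{enumerate}
At every moment the amplitude is a sum of at most four vectors $\sqrt\kappa\,\mathcal V\chi_t(\rho)\psi$, with $\mathcal V$ unitary on the system and the qubit. Their squared Schmidt coefficients are at most $2\kappa p$, and tracing out the qubit at most doubles this bound. Hence $\|u\|\lesssim\sqrt\kappa$ and $\|\sigma_u\|\lesssim\kappa p$. The drive costs $O(\kappa)\le O(n\kappa p)$, so the total cost is
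\begin{equation}\label{cost1}
O\big(n(\sqrt\kappa+\kappa p)\big).
\end{equation}

For $p<1/d$ we use a transposed routine. Replace $\rho$ by $\rho^{\mathsf T}$ and drive with the known vectors $\Omega$ and $O^{\mathsf T}\Omega$, which is free. The two displacements are now by $\sqrt\kappa\,\mathcal U\chi(\rho^{\mathsf T})\Omega$ and $\sqrt\kappa\,\chi(\rho^{\mathsf T})O^{\mathsf T}\Omega$. Applying their commutator twice gives the phase $\theta\Tr(|\chi|^2(\rho)P(\rho)O)$. Every $\mathcal V$ now commutes with $\rho^{\mathsf T}$. Therefore $\|\sigma_u\|\lesssim\kappa$ and $\Tr(\rho^{\mathsf T}\sigma_u)\lesssim\kappa dp$, and the cost is
\begin{equation}\label{cost2}
O\big(n\sqrt{(d+\kappa)\kappa dp}\big).
\end{equation}

\begin{lemma}[One spectral scale]\label{scale}
Let $p\le1/2$, $\mu=\mu(p)$ and $T\ge2$. Let $\beta\in C^2(\mathbb R)$ be real and supported in $[-2p,2p]$, with $\|\beta'\|_\infty\lesssim T/(p\sqrt\mu)$ and $\|\beta''\|_\infty\lesssim T^2/\mu^2$. There is $F(\rho)=\Tr(\rho\beta(\rho)O)+O(1/T)$ such that every phase $e^{i\theta F}$, $0\le\theta\le1$, has cost $O(T\log T)$.
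\end{lemma}
\begin{proof}
Put $\tilde\beta=\beta/|\chi|^2$ if $p\ge1/d$, and $\tilde\beta=x\beta/|\chi|^2$ otherwise. Extend it with period $2\pi$. By Jackson's theorem, its best trigonometric approximation of degree $n$ has error $\lesssim\kappa_n:=\min\{\|\tilde\beta'\|_\infty/n,\|\tilde\beta''\|_\infty/n^2\}$. Start at $n=\lceil1/p\rceil$, where $\|\tilde\beta\|_\infty\lesssim\kappa_n$ by the support condition, and double $n$ until $n\ge T^2/p$. This writes $\tilde\beta$ as a remainder plus $O(\log T)$ polynomials, each of degree $n$ and size $O(\kappa_n)$.

If $p\ge1/d$, then $\kappa_n\lesssim\min\{T/(np),T^2/n^2\}$ and Eq.~\eqref{cost1} is $O(T)$. Otherwise $\kappa_n\lesssim\min\{T/(n\sqrt\mu),T^2/(n^2d\mu)\}$ and Eq.~\eqref{cost2} is $O(T)$. The remainder changes the trace by $O(\kappa_n)$ in the first case and by $O(d\kappa_n)$ in the second. Both are $O(1/T)$ at the last $n$.
\end{proof}

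\begin{proof}[Proof of Theorem~\ref{upper}]
Rescale to $\eps=1$ and assume $T\ge16$. By Eq.~\eqref{a}, replacing $f$ by $g$ changes the target by at most $2$. Subtract a constant so that $g(0)=0$. Set
\begin{equation}\label{lam}
\Lambda_1(x)=T/\sqrt{\mu(x)},\qquad\Lambda_2(x)=T^2\nu(x)/\mu(x).
\end{equation}
Then $|g(x)|\lesssim x\Lambda_1(x)$, so the target has size $O(T)$.

\emph{The top of the spectrum.} Use a smooth cutoff to split off a part $g_{\rm top}$ that vanishes on $[0,2/3]$ and equals $g$ on $[3/4,1]$. It contributes $g_{\rm top}(\lambda)\bra vO\ket v$, where $(\lambda,v)$ is the top eigenpair. Its size, and its Lipschitz constant in $\arccos x$, are $O(T)$. Run qubitized phase estimation~\cite{gslw} on $O(1)$ copies of $\rho$ and keep the largest eigenvalue found. With $O(T)$ queries, this either shows $\lambda<2/3$, or shows $\lambda>0.6$ and gives $\arccos\lambda$ within $1/T$. In the latter case take a bounded polynomial of degree $O(\log T)$ that is within $1/T$ of $1/(2x)$ on $[0.6,1]$ and of $0$ on $[0,0.4]$. The amplitude estimation circuit of Ref.~\cite{source} with this polynomial gives $\bra vO\ket v$ within $O(1/T)$, using $O(T\log T)$ queries. We may now assume that $g$ vanishes above $3/4$.

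\emph{Decomposition into scales.} The ratio $x\Lambda_2/\Lambda_1$ is increasing and equals $1$ at $p_1=\min\{T^{-1/2},d^3/T^2\}$. For $x\ge p_1$ we also have $|c|\le\Lambda_2(x)$. Split $g$ smoothly on $[p_1,2p_1]$, and cut the upper part into smooth dyadic pieces. Each piece has the form $x\beta(x)$ with $\beta$ as in Lemma~\ref{scale}.

For the lower part put $x_*=\min\{p_1,1/d\}$ and write $g=bx+cx^2/2+e$ with $e'(x_*)=0$. Since $|b|+|c|p_1\lesssim\Lambda_1(p_1)$, the polynomial times the cutoff satisfies Lemma~\ref{scale} at $p=p_1$. Integrating $|e''|\le\Lambda_2$ gives
\[
|e(x)|/x+|e'(x)|\lesssim x\Lambda_2(x)\big(1+\log_+(x_*/x)\big).
\]
Thus $|e|\lesssim\nu$ below $2T^{-4}$, and that part can be discarded. The remaining dyadic pieces of $e$ satisfy Lemma~\ref{scale} with $T\log T$ in place of $T$. There are $O(\log T)$ pieces in all.

\emph{Readout.} We can now generate $e^{i\theta F}$ at cost $O(T\log^3T)$, where $F$ is within $O(1)$ of the target. Run this evolution on a uniform superposition of $\theta\in\{0,1/n,\dots,1-1/n\}$, with $n$ a large multiple of $T$. The rate bounds are unchanged. Lemma~\ref{convert} and a Fourier transform on $\theta$ give $F$ within $O(1)$, with probability at least $0.9$.
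\end{proof}

\noindent\textbf{Applications---}The table gives $\Q_I$, and also $\Q$, up to logarithmic factors. Here $d\ge4$, the order $q$ is fixed, and $\eps$ is below a small constant. Constants may depend on $q$.

\begin{center}\small
\begin{tabular}{lll}
\toprule
$f(x)$ & Queries & Critical scale\\
\midrule
$x^k$, integer $k\ge2$ & $\sqrt k/\eps$ & $1-x\asymp1/k$\\
$-x\log x$ & $d/\sqrt\eps+1/\eps$ & $p\asymp h\asymp1/d$\\
$x^q$, $0<q<1$ & $d^{(1+q)/2q}\eps^{-1/2q}+d^{1-q}/\eps$ & $p\asymp h\asymp(\eps/d)^{1/q}$\\
$x^q$, $1<q<2$ & $\min\{\eps^{-1/(q-1)},d^{(3-q)/2}/\sqrt\eps\}+1/\eps$ & $p\asymp h\asymp\nu(\eps^{1/(q-1)})$\\
$|x-1/d|$ & $d/\eps$ & $p\asymp1/d$, $h\asymp\eps/d$\\
$\cos tx$, $t\ge1$ & $t\sqrt{\min\{t,d\}/\eps}+t/\eps$ & $p\asymp\nu(1/t)$, $h\asymp1/t$\\
smooth step & $1/(h\sqrt{p\eps})+1/(h\eps)$ & position $p$, width $h$\\
\bottomrule
\end{tabular}
\end{center}

In the last row $1/d\le p\le1/16$ and $h\le p/2$. For the upper bounds take $g=f$, smoothed at the critical scale when Eq.~\eqref{a} permits it. Take $c=f''(0)$ for $x^k$ and for $\cos tx$ with $t\le d$, and $c=0$ otherwise. The lower bounds follow from Lemma~\ref{diff} below, with no logarithmic loss. The terms caused by the slope come from Eq.~\eqref{F1}, and the others come from Eq.~\eqref{F2} at the critical scale.

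The first row recovers the scaling of Refs.~\cite{source,wang25}. For the von Neumann entropy, the best previous upper bound was $\widetilde O(d/\eps)$~\cite{huang}. For $1/2<q<1$ it was $\widetilde O(d^{2-q}/\eps)$~\cite{xiong}. Our algorithm meets the lower bounds of Ref.~\cite{wang26} in both cases. The range $q\le1/2$ was settled in Ref.~\cite{xiong}. For $1<q<2$, only the case of sufficiently large dimension was settled~\cite{huang,wang26}. The lower bound in the fifth row was known up to logarithms~\cite{wang26}.

The last two rows concern entanglement spectroscopy. For example, a smoothed count of the eigenvalues above $2/d$, with resolution $1/d$ and small constant additive error, takes $\widetilde\Theta(d^{3/2})$ queries.

\bigskip
\noindent\textbf{Conclusion---}The purified query complexity of $\Tr(f(\rho)O)$ reduces to a one-dimensional approximation problem involving two derivatives. Several questions remain. We count only queries and give no gate bound for Lemma~\ref{convert}. The lower bound uses a large environment, so minimal purifications might be easier. We also leave open the logarithmic factors, the effect of a rank promise, and the dependence on an individual observable other than the identity.

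\section*{End Matter}

We rescale to $\eps=1$ and assume $f(0)=0$ and $T\ge16$. The last assumption changes only the constant $C$. Write $\vartheta(x)=\arcsin\sqrt x$ and $\Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$.

\subsection*{Finite differences}

\begin{lemma}\label{diff}
Suppose $\Q(f,1)\le T$. Then the following hold.

(i) For $x<y$,
\begin{equation}\label{F1}
|f(y)-f(x)|\lesssim
\begin{cases}1+T(\vartheta(y)-\vartheta(x)),&y\le1,\\ \nu(y)+T(y-x)/\sqrt{\mu(y)},&y\le1/2.\end{cases}
\end{equation}

(ii) For $p\le1/16$, $x,y\in[p/4,4p]$ and $h\le p/8$,
\begin{align}
|\Delta_h^2f(x)-\Delta_h^2f(y)|&\lesssim\nu(p)+h^2\Lambda_2(p),\label{F2}\\
|\Delta_h^2f(x)|&\lesssim\nu(p)+h^2\Lambda_2(p)+h^2T^{3/2}\mu(p)^{-5/4}.\label{F3}
\end{align}

(iii) For some $b_0$ and some $x_0\asymp T^{-4}$ with $x_0\le T^{-4}$, we have $|f(x)-b_0x|\lesssim\nu(x)$ on $[0,x_0]$.

If instead $d\ge3$ and $\Q_I(f,1)\le T$, the same statements hold for $f-bx$, for some $b$.
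\end{lemma}

\begin{proof}
If every acceptance probability changes by less than $1/3$ between two inputs, their targets differ by at most $2$. We apply this observation along subdivided paths.

(i) Purify a diagonal state as $\sum_i\sqrt{\alpha_i}\ket{ii}$. Take as oracle the reflection exchanging this vector with an orthogonal initial state. By the hybrid argument, the target changes by $O(1+T\ell)$ along a path of length $\ell$ in the coordinates $\sqrt{\alpha_i}$. Use the spectrum with $r$ entries $x$ and one entry $1-rx$, and let $O$ project on the first $r$ coordinates. The choice $r=1$ gives the first bound. The choice $r=\lfloor1/(2\nu(y))\rfloor$ gives the second.

Suppose only $O=I$ is available. Take $x<y=x+\delta\le1/2$ and $z\in[1/8,1/4]$. Compare the spectra $(x,z+\delta,1-y-z)$ and $(y,z,1-y-z)$. This gives
\[
f(y)-f(x)=f(z+\delta)-f(z)+O\big(1+T(\vartheta(y)-\vartheta(x))\big).
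\]
The average of $f(z+\delta)-f(z)$ over $z$ is $8\int_0^\delta[f(\frac14+s)-f(\frac18+s)]\,ds$. By the same comparison this is $b\delta+O(1+T\delta)$, where $b=8[f(\frac14)-f(\frac18)]$. Hence $f-bx$ obeys the first bound on $[0,1/2]$. The spectra $(x,1-x)$ extend it to $[1/2,1]$. The second bound now follows as before, because the first controls the additional term at $1-rx$. The rest of the proof uses only $O=I$.

(ii) Let $r=\lfloor1/(40\nu(p))\rfloor$. If $r=0$, then $\nu(p)\asymp1$ and both claims follow from (i). Otherwise $m=rp\asymp\mu(p)$. We may assume $T\ge m^{-1/2}$, since raising $T$ to that value adds only $O(\nu(p))$ to the claimed bounds. Consider the path
\[
\alpha(s)=\big(x-\sqrt s,\ x+\sqrt s,\ y-\sqrt{h^2-s},\ y+\sqrt{h^2-s}\big),\qquad0\le s\le h^2.
\]
Along it $d/ds=\mathcal D_{12}-\mathcal D_{34}$, and the target changes by $r[\Delta_h^2f(x)-\Delta_h^2f(y)]$. Lemma~\ref{bern}, with $D$ large, bounds this change by $O(1+h^2T^2/m)$. This is Eq.~\eqref{F2}. Keeping $\alpha_3,\alpha_4$ fixed gives Eq.~\eqref{F3}.

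(iii) A promise problem on states that is solvable with $T$ queries is solvable with $n=O(T^2)$ copies~\cite{twz}. For distinguishing two spectra, weak Schur sampling is optimal. Its outcome is distributed as the RSK shape of $n$ independent letters drawn from the spectrum~\cite{ow}.

Take two spectra with the same largest eigenvalue and all other eigenvalues at most $x_0$. Couple the positions of the heavy letter. If no light letter repeats, the relative order of the light letters is uniform. So the two shape distributions are within $n^2x_0$ in total variation. For $x_0$ a small multiple of $T^{-4}$, the two targets therefore differ by at most $2$.

Given $x<x_0$, let $r=\lfloor1/(2\nu(x))\rfloor$. Compare $r$ eigenvalues $x$ with $\lfloor rx/x_0\rfloor$ eigenvalues $x_0$ and one remainder. Since $|f|\lesssim1$ on $[0,x_0]$ by (i), we get $rf(x)=rxf(x_0)/x_0+O(1)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{lower}}

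We build $g$ from the conclusions of Lemma~\ref{diff}. Put $\ell=\log T$.

\emph{Local smoothing.} For dyadic $p\le1/16$, set $h=\min\{p/8,\sqrt{\mu(p)}/T\}$ and define
\[
g_p(x)=\int_{-1}^1f(x+hs)(1-|s|)\,ds\qquad(p/4\le x\le4p).
\]
Then $g_p-f=\int_0^1(1-s)\Delta^2_{hs}f\,ds$ and $g_p''=\Delta_h^2f/h^2$. By Eq.~\eqref{F2}, we can add a constant to $g_p$ so that $|f-g_p|\lesssim\nu(p)$. The same equation shows that $g_p''$ oscillates by $O(\omega(p))$, where
\[
\omega(x)=\Lambda_2(x)+\nu(x)/x^2.
\]
On $[1/32,1]$, instead mollify $f(\sin^2\vartheta)$ in $\vartheta$ at scale $1/T$. By Eq.~\eqref{F1}, the error is $O(1)$ and the first two $\vartheta$-derivatives are $O(T)$ and $O(T^2)$.

On an overlap at scale $p$, the difference of two pieces is $O(\nu)$, and its second derivative oscillates by $O(\omega)$. So its second derivative is $O(\omega)$ and its first is $O(p\omega)$. A smooth dyadic partition of unity therefore gives a function $g_0$ on $(0,1]$ with $|f-g_0|\lesssim\nu$. Its second derivative oscillates by $O(\omega(x))$ on $[x,2x]\cap(0,3/4]$. On $[1/8,1]$ we take $g_0$ to be the mollified piece.

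\emph{Curvature.} Let $p_0=\min\{1/T,d/T^2\}$ and $p_*=\max\{1/T,1/d\}$. Above $p_0$ we have $\omega\lesssim\Lambda_2$, and below $2p_0$ we have $\omega\lesssim\nu/x^2$. Put $c=g_0''(p_*)$. On $[p_0,3/4]$, the function $\Lambda_2$ grows geometrically over dyadic scales away from $p_*$. Summing the oscillations gives $|g_0''-c|\lesssim\Lambda_2$ there.

Eq.~\eqref{F3} gives $|c|\lesssim T^{3/2}+T^2/d$. If $T\le d^2$, this is $O(T^{3/2})$. Otherwise $|c|\lesssim T^2/d\le\Lambda_2$, and we may replace $c$ by $0$.

\emph{The origin.} Let $x_*$ be the point of $[x_0,p_0]$ nearest to $1/d$. Let $q$ be the quadratic with $q''=g_0''(p_0)$, $q'(x_*)=g_0'(x_*)$ and $q(x_0)=g_0(x_0)$. Another geometric sum gives $|(g_0-q)''|\lesssim\nu(x)/x^2$ on $[x_0/2,2p_0]$. Integrating twice on this interval gives
\[
|(g_0-q)'(x)|\lesssim\ell+1/(dx),\qquad|g_0(x)-q(x)|\lesssim\ell\,\nu(x).
\]
On $[0,x_0]$ we have $|q''|x^2\lesssim(T^2+\nu(p_0)/p_0^2)x^2\lesssim\nu(x)$. By Lemma~\ref{diff}(iii), $f-q$ is therefore an affine function $a(x)$ plus $O(\nu(x))$ on that interval. The function $a$ is $O(\ell\nu(x_0))$ on $[x_0/2,x_0]$, and hence on $[0,x_0]$. Add $a(0)$ to $q$. Since $|a(x)-a(0)|\lesssim\ell\nu(x_0)x/x_0\le\ell\nu(x)$, we obtain $|f-q|\lesssim\ell\nu$ on all of $[0,2p_0]$.

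Let $g$ equal $q$ below $p_0$ and $g_0$ above $2p_0$, with a smooth blend in between. The blend changes the second derivative by $O(\ell\nu(p_0)/p_0^2)=O(\ell\Lambda_2(p_0))$. Below $p_0$, either $p_0=p_*$ and $g''=c$, or $p_0<1/d$ and $\Lambda_2(x)\ge\Lambda_2(p_0)$. So Eqs.~\eqref{a} and~\eqref{c} hold with $\eps=O(\ell)$.

\emph{Slope.} On $[1/8,1)$, Eq.~\eqref{b} holds by construction. For $x<1/8$ put $y=\max\{x,p_0\}$ and $h=\sqrt{\mu(y)}/T$, so that $x+h\ge y$. Eq.~\eqref{F1} gives $|g(x+h)-g(x)|\lesssim\ell$. On $[x,x+h]$ we have $|g''|\lesssim\ell T^2/\mu(y)=\ell/h^2$. Hence $|g'(x)|\lesssim\ell/h\le\ell T/\sqrt{\mu(x)}$. \qed

\section*{Supplementary Information}
\appendix

\section{From evolutions to queries}

\begin{proof}[Proof of Lemma~\ref{convert}]
Add a basis state $\ket\perp$, and let $R_\psi$ be the reflection exchanging $\ket\perp$ and $\psi$. It takes two queries. Put $\Delta=I-R_\psi R_\phi$, so that $R_\psi-R_\phi=R_\psi\Delta$, and put $\eta_\psi=\ket\perp\otimes\xi_\psi$. Integrating Eq.~\eqref{rate} shows that the final states satisfy $1-\langle\xi_\psi|\xi_\phi\rangle=\bra{y_\psi}\Delta\ket{y'_\phi}$, where
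\[
y_\psi=iR_\psi\int^\oplus\!\big(\gamma^{-1/2}\zeta_\psi\oplus\gamma^{1/2}\eta_\psi\big)dt,\qquad
y'_\psi=\int^\oplus\!\big(\gamma^{1/2}\eta_\psi\oplus\gamma^{-1/2}\zeta_\psi\big)dt .
\]
Both vectors have squared norm at most $2W$. The kernel is Hermitian in $(\psi,\phi)$, so it also equals $\bra{y'_\psi}\Delta\ket{y_\phi}$. Average the two expressions and use $R_\psi\Delta R_\phi=-\Delta$. The kernel becomes $\bra{z_\psi}\Delta\ket{z_\phi}$, where
\[
z_\psi=\tfrac12(y_\psi+y'_\psi)\oplus\tfrac12R_\psi(y_\psi-y'_\psi).
\]
Thus the vectors $\xi(0)\oplus R_\psi z_\psi$ and $\xi_\psi\oplus z_\psi$ have the same Gram matrix. A fixed unitary maps the first family to the second.

Split $\xi(0)$ equally among $n$ slots, and pretend that the vector $z_\psi/\sqrt n$ is also present. For each slot, apply $R_\psi$ to this extra vector and then apply the fixed unitary. This converts the slot and restores the extra vector. Running the same circuit without the extra vector causes an error of at most $2\|z_\psi\|/\sqrt n$. So $n=O(1+W)$ suffices. In our application all vectors depend continuously on $\psi$, and compactness allows truncation to a finite-dimensional workspace.
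\end{proof}

\section{Proof of the Bernstein inequality}

\subsection{The random oracle}

Divide the indices $1,\dots,4r$ into four blocks of size $r$. Write $\alpha_i=\alpha_J$ for $i$ in block $J$, and $P_J$ for the block projector. Let $v_i$ be a Haar-random orthonormal basis of $\Cbb^{4r}\subset\Cbb^d$. Independently, let $w_i$ be a Haar-random orthonormal family in $\Cbb^D$. Put
\begin{equation}\label{psi}
\psi=\sum_i\sqrt{\alpha_i}\,v_i\otimes w_i+\Big(1-\sum_i\alpha_i\Big)^{1/2}\ket{*}\ket{*},
\end{equation}
where the starred vectors lie outside these spaces. The oracle is the reflection exchanging $\psi$ with a fixed orthogonal state $\ket0$.

The algorithm's state is a function of $(v,w)$, and its average acceptance probability is a squared $L^2$ norm. Let $\mathcal H\subset L^2$ be the space of polynomials in $v,\bar v,w$, with no dependence on $\bar w$. Multiplication by $\psi$ is an isometry $M$ from $\mathcal H$ to $\mathcal H$ tensored with the query register. Likewise, the $v_i$ act as isometries with orthogonal ranges, and so do the $w_i$. All adjoints are taken within $\mathcal H$. We define $A(\alpha)$ by running the algorithm from the constant function $1$, with the unitary
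\[
U=I-(\ket0-M)(\ket0-M)^\dagger
\]
as its oracle. Controlled queries insert a projector on the workspace, which affects none of the estimates.

We first check that this changes the acceptance probability by $o(1)$. Let $\Xi(w)$ be a vector-valued holomorphic polynomial of degree at most $T$. It suffices to show that $\sum_b\bar w_{ib}\Xi_b$ is within $o(1)\|\Xi\|$ of a holomorphic polynomial.

Write a standard complex Gaussian $4r\times D$ matrix as $\mathsf G=\sqrt D\,\mathsf Sw$. Here $\mathsf S=(\mathsf{GG}^\dagger/D)^{1/2}$ is independent of $w$ and tends to $I$ in every moment. On polynomials of degree at most $T$, the substitution $w\mapsto\mathsf Sw$ acts through finitely many representations of $GL_{4r}$, whose list does not depend on $D$. Replacing $w$ by $\mathsf G/\sqrt D$, or conversely, therefore causes a relative error $o(1)$, uniformly. For $\tilde\Xi(\mathsf G)=\Xi(\mathsf G/\sqrt D)$, Gaussian integration by parts gives
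\[
\Big\|D^{-1/2}\sum_b\big(\bar{\mathsf G}_{ib}-\partial/\partial\mathsf G_{ib}\big)\tilde\Xi_b\Big\|=D^{-1/2}\|\tilde\Xi\|.
\]
The derivative term is holomorphic, which proves the claim.

Call $\Phi$ \emph{reachable} if it is obtained from the initial state by at most $2T+1$ factors $U$ or $(\ket0-M)^\dagger/\sqrt2$, interleaved with contractions on the workspace. Let $\dot A[C]$ be the derivative of $A$ when $M$ is varied in the direction $C$. It is real-linear in $C$. The product rule gives
\begin{equation}\label{prod}
|\dot A[C]|\lesssim T\sup_{\Phi\text{ reachable}}\|C\Phi\|.
\end{equation}
If $E$ is anti-Hermitian on $\mathcal H$ and $E1=0$, then conjugating $M$ by $e^{sE}$ does not change $A$. Hence
\begin{equation}\label{gauge}
\dot A\big[[E,M]\big]=0.
\end{equation}
All the operators $E$ below preserve polynomial degrees, so there are no domain issues.

Let $X_{ij}$ and $F_{ij}$ be the generators of the unitary rotations of the two frames. They satisfy
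\[
[X_{ij},w_k]=\delta_{ik}w_j,\qquad[F_{ij},v_k]=\delta_{ik}v_j,\qquad X_{ij}^\dagger=X_{ji},\qquad F_{ij}^\dagger=F_{ji}.
\]
The $X_{ij}$ commute with $v$ and $F$, and the $F_{ij}$ commute with $w$. Define $Z_{ij}=\sqrt{\alpha_j}F_{ij}-\sqrt{\alpha_i}X_{ji}$. Direct computation gives
\[
Z_{ij}1=0,\qquad[Z_{ij},M]=0,\qquad[Z_{ij},M^\dagger]=(\alpha_i-\alpha_j)(v_iw_j)^\dagger .
\]
The isometries $v_iw_j$ have orthogonal ranges. Commuting $Z_{ij}$ through the factors of a reachable $\Phi$ therefore gives
\begin{equation}\label{Z}
\Big(\sum_{i\in J,\,j\in K}\|Z_{ij}\Phi\|^2\Big)^{1/2}\lesssim T|\alpha_J-\alpha_K|.
\end{equation}

\subsection{Moments of reachable states}

Fix a union $S$ of two or three blocks, and restrict all matrix indices to $S$. Set $s=|S|$, $u=6r$ and $\tau=T\sqrt m\ge1$. For a matrix $\Theta$ of operators on $\mathcal H$, write $\Tr\Theta=\sum_i\Theta_{ii}$ and $\|\Theta\|_\Phi^2=\sum_{ij}\|\Theta_{ij}\Phi\|^2$. Note that $\|\Theta'\Theta\|_\Phi\le\|\Theta'\|\,\|\Theta\|_\Phi$.

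We use the following standard facts. Under the rotations of $(w_i)_{i\in S}$, the space $\mathcal H$ splits into polynomial representations. These are labelled by Young diagrams $\lambda$ with at most $s$ rows and $N=\Tr X$ boxes. On the component of $\Cbb^S\otimes\lambda$ obtained by adding a box, the Hermitian matrix $X$ equals the content $c$ of that box (column minus row). By Schur's lemma and the hook-content formula,
\begin{equation}\label{hook}
\Tr\varphi(X)=\mathbb E_\lambda[(s+c)\varphi(c)].
\end{equation}
Here $\mathbb E_\lambda$ refers to Kerov's transition measure on the addable boxes~\cite{kerov}, which is supported on $c\ge-s$. Writing $c_\square$ for the contents of the boxes of $\lambda$, it satisfies
\begin{equation}\label{kerov}
\mathbb E_\lambda\frac u{u+c}=\prod_{\square\in\lambda}\Big(1-\frac1{(u+c_\square)^2}\Big)^{-1},
\end{equation}
and its first three moments are $0$, $N$ and $2\sum c_\square$.

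Long rows of $\lambda$ give large eigenvalues of $X$, so we split $X$ into a bounded part and a tail:
\[
Y=(u+X)^{-1},\qquad G=uXY=u-u^2Y,\qquad\Gamma=X^2Y=X-G.
\]
Then $\|uY\|\le2$, $\|G\|\le u$ and $G^2\le2u\Gamma$. Eq.~\eqref{hook} gives $0\le\Tr(P_J\Gamma)\le\Tr\Gamma\le N$. Also $0\le\Tr(P_JX)\le N$, so
\begin{equation}\label{trG}
-N\le\Tr(P_JG)\le N.
\end{equation}
These traces commute with $N$.

\begin{lemma}\label{moments}
For every reachable $\Phi$ and every block $J$,
\[
\|(N+1)\Phi\|\lesssim\tau,\quad\|\Gamma\|_\Phi\lesssim\frac\tau{\sqrt r},\quad\|X\|_\Phi\lesssim\sqrt{r\tau}+\frac\tau{\sqrt r},\quad\|GP_JX\|_\Phi\lesssim\sqrt r\,\tau.
\]
\end{lemma}
\begin{proof}
Let $\varphi(c)=uc^2/(u+c)$, and define the operator $L\ge0$ by $L(\lambda)^2=N^2+\sum_\square\varphi(c_\square)$. Each content occurs at most $s$ times in $\lambda$. So the logarithm of the product in Eq.~\eqref{kerov} is both $O(1)$ and $O(N/u^2)$. The product is therefore at most $1+\sum_\square(u+c_\square)^{-2}+O(N^2/u^4)$. Subtracting the first three moments gives
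\[
\mathbb E_\lambda\frac{uc^4}{u+c}\le u^4\sum_\square\Big[\frac1{(u+c_\square)^2}-\frac1{u^2}+\frac{2c_\square}{u^3}\Big]+O(N^2)\lesssim L^2,
\]
because the bracket equals $c_\square^2(3u+2c_\square)/(u^3(u+c_\square)^2)\le4\varphi(c_\square)/u^4$. By Eq.~\eqref{hook},
\begin{equation}\label{phi}
u^2\Tr\Gamma^2=\Tr\varphi(X)^2\lesssim rL^2.
\end{equation}
Adding a box of content $c$ increases $L$ by an amount $\delta(c)\le1+\varphi(c)/(L+1)$. Hence $\Tr\delta(X)^2\lesssim r$. The map $\ket k\otimes\Phi\mapsto w_k\Phi$ is an equivariant isometry. So on the component $\lambda$ we have $[L,w_k]=\sum_bw_b\,\delta(X)_{bk}$, and $\|[L,M]\|^2\lesssim pr=m$. Since $L$ is Hermitian and $L1=0$, it follows that $\|L\Phi\|\lesssim\tau$. The first three claims follow from $N\le L$, Eq.~\eqref{phi}, and $\Tr G^2\le2uN$.

For the last claim, $\|GP_J\Gamma\|_\Phi\lesssim\sqrt r\tau$, so it remains to bound $\|GP_JG\|_\Phi$. We move one factor to the other half of an entangled state, a familiar device from nonlocal games. Let $\Psi=\sum_{i\in S}\sqrt{\alpha_i}\ket i\ket i\Phi$. Let $X$ and $P_J$ use the first index and let the matrix $F$ use the second. Then $\|\Theta\Psi\|\asymp\sqrt p\,\|\Theta\|_\Phi$ for matrices on the first index. Eq.~\eqref{Z} says that $\|(X-F)\Psi\|\lesssim Tp$.

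Extend $uc/(u+c)$ by a constant below $-u/2$, and let $G'$ be this bounded Lipschitz function of $F$. Since $X$ and $F$ commute,
\[
\|(G-G')\Psi\|\lesssim Tp,\qquad\|(G^2-G'^2)\Psi\|\lesssim uTp.
\]
Also $\|G^2\Psi\|\le2u\|\Gamma\Psi\|\lesssim uTp$. On $\Psi$, the projector $P_J$ may be applied to either index. Therefore
\[
\|GP_JG'\Psi\|^2=\langle G^2P_J\Psi|G'^2P_J\Psi\rangle\le\|G^2\Psi\|\,\|G'^2\Psi\|\lesssim(uTp)^2.
\]
Replacing $G'$ by $G$ costs another $O(uTp)$. Thus $\|GP_JG\|_\Phi\lesssim uT\sqrt p\asymp\sqrt r\tau$.
\end{proof}

\subsection{Two commutators}

Write $\langle\Theta\rangle=\sum_{b,k}\sqrt{\alpha_k}\,v_kw_b\Theta_{bk}$, so that $\|\langle\Theta\rangle\Phi\|\asymp\sqrt p\,\|\Theta\|_\Phi$. In operator identities, $O(\cdot)$ now bounds the norm on reachable states. For distinct blocks put $X^{JK}=P_JXP_K+P_KXP_J$ and
\[
\lambda_{JK}=\frac{\dot A[\langle X^{JK}\rangle]}{2r\alpha_J\alpha_K}=\lambda_{KJ}.
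\]
This number does not depend on the choice of $S\supseteq J\cup K$. We show that $\mathcal D_{JK}A$ is close to $\lambda_{JK}$, and then that $\lambda_{JK}$ hardly depends on the pair.

\emph{First commutator.} Let $E_{JK}=(\alpha_J\alpha_K)^{-1/2}\sum_{i\in J,j\in K}X_{ij}F_{ij}$, so that $E_{JK}^\dagger=E_{KJ}$. We have
\[
[X_{ij}F_{ij},M]=\sqrt{\alpha_i}\,(v_jw_j+v_jw_iX_{ij}+v_iw_jF_{ij}).
\]
Express $F_{ij}$ through $X_{ji}$ and $Z_{ij}$, and use Eq.~\eqref{Z}. This gives
\begin{equation}\label{E1}
[E_{JK},M]=\alpha_K^{-1}\langle rP_K+X^{JK}\rangle+O(T|\alpha_J-\alpha_K|/p).
\end{equation}
On the other hand, $2(\partial_K-\partial_J)M=\langle P_K/\alpha_K-P_J/\alpha_J\rangle$. Apply Eqs.~\eqref{gauge} and~\eqref{prod} to $E_{JK}-E_{KJ}$, and divide by $2r(\alpha_K-\alpha_J)$. We obtain
\begin{equation}\label{D}
\mathcal D_{JK}A=\lambda_{JK}+O(T^2/m).
\end{equation}
By Eq.~\eqref{prod} and Lemma~\ref{moments},
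\[
|\lambda_{JK}|\lesssim\frac{T\sqrt p}{rp^2}\Big(\sqrt{r\tau}+\frac\tau{\sqrt r}\Big)=rT^{3/2}m^{-5/4}+T^2/m.
\]
This proves the second inequality of Lemma~\ref{bern}.

\emph{Second commutator.} Define $E'_{JK}$ like $E_{JK}$, with $u^2Y_{ij}$ in place of $X_{ij}$. Regard $w=(w_k)_{k\in S}$ as a row. For a row $q$ of operators, write $q\approx0$ if $(\sum_k\|q_k\Phi\|^2)^{1/2}\lesssim\tau/\sqrt r$ on reachable states. By Lemma~\ref{moments}, $G$ and $X$ are interchangeable in rows such as $wP_KXP_J$.

The resolvent identity gives $[Y_{ij},w_k]=-Y_{ik}(wY)_j$ for $k\in S$, and the commutator vanishes for $k\notin S$. Put $t_J=\Tr(P_JY)$. Define two operators on rows by $(\mathcal Xq)_k=\sum_iX_{ik}q_i$ and $(\mathcal Yq)_k=\sum_iY_{ik}q_i$. Then
\begin{equation}\label{E2a}
\sqrt{\alpha_J\alpha_K}\,[E'_{JK},M]=\sqrt{\alpha_J}\sum_jv_jq^{(1)}_j-\sum_k\sqrt{\alpha_k}\,v_k\,(u\mathcal Yq^{(2)})_k,
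\end{equation}
where
\[
q^{(1)}=(wP_J-t_Jw)\,u^2YP_K,\qquad q^{(2)}_i=\mathbf 1_{i\in J}\sum_{j\in K}(w\,uY)_jF_{ij}.
\]
We have $t_J=\frac16-\Tr(P_JG)/u^2$. So Eq.~\eqref{trG} and Lemma~\ref{moments} give
\begin{equation}\label{q1}
q^{(1)}\approx w(P_J-\tfrac16)(u-X)P_K=-w\big(rP_K+(P_J-\tfrac16)XP_K\big).
\end{equation}
Eq.~\eqref{Z} and the last bound of Lemma~\ref{moments} give
\begin{equation}\label{q2}
\sqrt{\alpha_K/\alpha_J}\;q^{(2)}\approx w(1-G/u)P_KXP_J\approx wP_KGP_J.
\end{equation}

It remains to apply $u\mathcal Y$. Every function $\Theta$ of $X$ obeys the covariance relation $[X_{ij},\Theta_{kl}]=\delta_{il}\Theta_{kj}-\delta_{kj}\Theta_{il}$. Use it to reorder $\sum_jY_{ij}(u+X)_{jk}=\delta_{ik}$. The result is the identity
\begin{equation}\label{cross}
(u-s+\mathcal X)\,\mathcal Y=1-\Tr Y,
\end{equation}
of a kind familiar from Yangians~\cite{molev}. On a tensor power of $\Cbb^S$, the operator $\mathcal X$ is a sum of partially transposed swaps, so $\mathcal X\ge0$. The operator $\Tr Y$ is central and lies between $0$ and $1$. Hence $\|u\mathcal Y\|\le2$.

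For a block $B\subseteq S$, covariance also gives
\[
\mathcal X(wP_KGP_B)=r\,wP_KG+wP_KGP_BX+\delta_{BK}\,w\Tr(P_KG)-wP_K\Tr(P_BG).
\]
After division by $r$, the last three terms are $\approx0$, by Lemma~\ref{moments} and Eq.~\eqref{trG}. Put $z=wP_KG(P_J-\frac16)$. Since $r-s/6=(u-s)/6$, we get
\[
\frac{u-s+\mathcal X}{u-s}\,z\approx z+\tfrac16wP_KG=wP_KGP_J.
\]
Eq.~\eqref{cross} now yields
\begin{equation}\label{Yq}
u\mathcal Y(wP_KGP_J)\approx\frac{u(1-\Tr Y)}{u-s}\,z=\Big(1+\frac{\Tr G}{u(u-s)}\Big)z\approx z.
\end{equation}
The last step uses Eq.~\eqref{trG} and $\|G\|\le u$.

Insert Eqs.~\eqref{q1}, \eqref{q2} and~\eqref{Yq} into Eq.~\eqref{E2a}. Since $\tau/\sqrt{rp}=T$, we find
\[
[E'_{JK},M]=-\alpha_K^{-1}\big\langle rP_K+X^{JK}-\tfrac16(XP_K+P_KX)\big\rangle+O(T).
\]
Adding Eq.~\eqref{E1} cancels the first two terms. Apply Eqs.~\eqref{gauge} and~\eqref{prod} to the anti-Hermitian part of $E_{JK}+E'_{JK}$. This gives
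\[
\dot A\Big[\Big\langle\frac{XP_K+P_KX}{\alpha_K}-\frac{XP_J+P_JX}{\alpha_J}\Big\rangle\Big]=O(T^2).
\]
The matrix $X$ here is restricted to $S$. Subtract the statement for $S=J\cup K$ from the statement for $S=J\cup K\cup B$, where $B$ is a third block. What remains is
\[
\dot A[\langle X^{BK}\rangle]/\alpha_K-\dot A[\langle X^{BJ}\rangle]/\alpha_J=O(T^2).
\]
Dividing by $2r\alpha_B$ gives $|\lambda_{BK}-\lambda_{BJ}|\lesssim T^2/m$. Passing from $\lambda_{12}$ to $\lambda_{23}$ to $\lambda_{34}$ and using Eq.~\eqref{D} proves the first inequality of Lemma~\ref{bern}. \qed

\end{document}
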